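\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\X}{\mathcal{X}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\erf}{erf}

\begin{document}
\title{\bf\large\MakeUppercase{Iterative Markovian Fitting with finitely many particles: an exact sampler with the same convergence rate}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Let $\X$ be a set with $S\ge2$ elements, and let $q>0$ be the law of a Markov chain on $\X$ at times $0=t_0<t_1<\dots<t_{N+1}=1$, where $N\ge1$. The Schr\"odinger bridge $p^*$ minimizes $KL(p\|q)$ among path laws with initial distribution $\mu$ and final distribution $\nu$. For a coupling $\pi\in\Pi:=\Pi(\mu,\nu)$ and a path law $p$ put
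\[
\mathcal R\pi:=\pi(x_0,x_1)\,q(x_{t_1},\dots,x_{t_N}|x_0,x_1),\qquad
\mathcal Mp:=p(x_0)\prod_{j=0}^Np(x_{t_{j+1}}|x_{t_j}),
\]
and let $\partial p$ be the joint law of the endpoints. Then $p^*=\mathcal R\pi^*=\mathcal Mp^*$, where $\pi^*\in\Pi$ is obtained from the matrix $A:=\partial q$ by scaling its rows and columns. We write $V(\pi):=KL(\pi\|\pi^*)=KL(\mathcal R\pi\|p^*)$.

This variational problem is the limit $n\to\infty$ of Schr\"odinger's original question \cite{Sch}: how did $n$ independent $q$-particles move, given that their empirical distributions at times $0$ and $1$ are $\mu$ and $\nu$? Here $n\mu$ and $n\nu$ are integer vectors. A \textbf{population} $u$ records the number $u_\omega$ of particles on each path $\omega\in\X^{N+2}$. Its \textbf{table} $T=\partial u$ is an integer point of $n\Pi$. Their conditional laws are
\begin{equation}\label{target}
\mathbf P(u)\propto\prod_\omega\frac{q(\omega)^{u_\omega}}{u_\omega!},\qquad
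P(T)\propto\prod_{x,y}\frac{A(x,y)^{T_{xy}}}{T_{xy}!}\propto\prod_{x,y}\frac{\pi^*(x,y)^{T_{xy}}}{T_{xy}!}.
\end{equation}
Normalizing them amounts to computing an $n\times n$ permanent. See \cite{DLP,HLP} for the asymptotics of such laws.

Iterative Markovian Fitting (IMF) \cite{Pel,DSBM}, in its discrete form \cite{ASBM,CSBM}, is the recursion $\pi_{k+1}=F(\pi_k)$ with $F:=\partial\mathcal M\mathcal R$. Sokolov and Korotin \cite{SK} proved that it converges exponentially. Gentiloni Silveri, Conforti and Durmus \cite{GCD} did so for diffusions with weakly log-concave marginals and a long time horizon. Both results concern exact distributions. The obvious version with $n$ samples fits a Markov chain to the current paths and draws $n$ independent new ones. It eventually fails, because its empirical marginals undergo Wright--Fisher resampling and collapse to point masses. We study instead \textbf{particle IMF}, which alternates two steps:
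\begin{itemize}
\item[(R)] Every particle keeps its endpoints and independently redraws the rest of its path from the bridge of $q$.
\item[(M)] At every time $t_1,\dots,t_N$ and every state, the incoming steps are reconnected to the outgoing steps by an independent uniform bijection.
\end{itemize}
Both marginals are preserved exactly. Applying (R) and then (M) defines a Markov chain $T_0,T_1,\dots$ on tables, with kernel $K$.

We show that this chain \textbf{converges to the exact $n$-particle law \eqref{target}}, exponentially fast and uniformly in $n$, and that \textbf{its optimal rate tends to the optimal rate of IMF}. This carries out Kac's program \cite{Kac} for IMF with no loss in the constant. The starting point is \cite[Lemma~1]{SK}, which says that each half of IMF minimizes $KL(\cdot\|p^*)$ over an affine slice. Steps (R) and (M) turn out to sample from $\mathbf P$ on the same slices.

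The law \eqref{target} can be sampled in time polynomial in $n$ by the general algorithm of \cite{JSV}. Logarithmic mixing of auxiliary-variable samplers is known for two Mallows models in restricted temperature ranges \cite{Zhong}, and cutoff is known for a switch chain on tables \cite{KBM}. The closest entropy inequalities are those of Bristiel and Caputo \cite{BC} and of Caputo and Parisi \cite{CP}, who carried out Kac's program for genetic recombination. They concern uniform permutations, whereas ours are weighted, at any temperature. Equality of the limiting particle and mean-field log-Sobolev constants was conjectured for interacting diffusions in \cite{DGPS}, and Chewi and Stromme \cite{CS} proved a low-temperature analogue for Langevin dynamics. For the parallel between Gibbs sampling and coordinate descent see \cite{ALZ}. Our first proof uses the martingale method of Lee and Yau \cite{LY} and compares conditional laws along an alternating path, an idea used for monomer--dimer systems in \cite{CFJ}.

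Define the overlap of the bridges by
\[
\theta:=\max_{t\in\{t_1,\dots,t_N\}}\sum_{z\in\X}\min_{x,y}q(x_t=z|x_0=x,x_1=y)\in(0,1].
\]

\begin{theorem}\label{uniform}
There is an absolute constant $c>0$ such that, for all $n\ge2$, all $\mu,\nu$ with $n\mu,n\nu$ integer, and every law $Q$ on tables,
\[
KL(QK\|P)\le(1-\kappa)\,KL(Q\|P),\qquad \kappa:=c\,\theta^{21}\,\frac{\ln(1+n/S)}{\ln n}.
\]
Moreover, $\E V(T_k/n)\le(1-\kappa)^kV(T_0/n)+4S^2\ln(n+1)/n$ for every $T_0$ and $k$.
\end{theorem}

The quotient of logarithms is always at least $1/S$, and it is at least $1/2$ when $n\ge S^2$. The rate does not involve $\mu$ or $\nu$, and it does not deteriorate when the time grid is refined. The sampling error in the last bound depends neither on $q$ nor on $k$. We have not optimized the exponent $21$.

For the next two theorems, fix $q$ and everywhere positive rational $\mu,\nu$, and let $n\to\infty$ through the integers for which $n\mu,n\nu$ are integer. The optimal $k$-step constants of the two algorithms are
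\[
\rho_k:=\sup_{\pi\ne\pi^*}\frac{V(F^k\pi)}{V(\pi)},\qquad
\rho_{n,k}:=\sup_{Q\ne P}\frac{KL(QK^k\|P)}{KL(Q\|P)}.
\]
Let $J$ be the derivative of $F:\Pi\to\Pi$ at $\pi^*$, and let $\lambda$ be its spectral radius.

\begin{theorem}\label{same}
$\displaystyle\lim_{n\to\infty}\ \sup_{k\ge1}\bigl|\rho_{n,k}^{1/k}-\rho_k^{1/k}\bigr|=0$.
\end{theorem}

Thus every bound $V(\pi_k)\le c_kV(\pi_0)$ valid for all $\pi_0$ passes asymptotically to the sampler, for all initial laws, and conversely.

\begin{theorem}\label{cutoff}
For any starting tables $T_0=n\pi_0$ and any $k=k_n\to\infty$, with $\pi_k=F^k\pi_0$,
\[
\|K^k(T_0,\cdot)-P\|_{TV}=\erf\Bigl(\tfrac12\sqrt{nV(\pi_k)}\Bigr)+o(1).
\]
If $\lambda>0$, the worst-case mixing time at any fixed level in $(0,1)$ is $\frac{\ln n}{2\ln(1/\lambda)}+O(1)$.
\end{theorem}

Throughout, $U(T):=nV(T/n)$, $\Phi(s):=s\ln s-s+1$ and $\Ent f:=\E\Phi(f)-\Phi(\E f)$. Until the end of the proof of Theorem~\ref{uniform}, $c$ and $C$ denote positive absolute constants. The \textbf{transition counts} $c_j(x,x')$ of a population are the numbers of particles with $(x_{t_j},x_{t_{j+1}})=(x,x')$.

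\begin{lemma}\label{gibbs}
Step (R) samples from $\mathbf P$ given the table, and step (M) samples from $\mathbf P$ given the transition counts. Hence $K$ is reversible with respect to $P$. With $\ell:=S^2\ln(n+1)$, every law $Q$ on tables satisfies
\begin{equation}\label{types}
\E_QU-3\ell\le KL(Q\|P)\le\E_QU+\ell.
\end{equation}
\end{lemma}
\begin{proof}
Given $T$, the law $\mathbf P$ is a product of multinomial laws with the bridge probabilities, which is (R). For (M), regard all steps as distinct objects. A population $u'$ with the given counts $\mathbf c$ arises from exactly $\prod_{j,x,x'}c_j(x,x')!/\prod_\omega u'_\omega!$ reconnections. Since $q$ is Markov, $\prod_\omega q(\omega)^{u'_\omega}$ depends only on $\mathbf c$. This proves the claim for (M). It follows that $P(T)K(T,T')=\sum_{\mathbf c}\mathbf P(\mathbf c)\mathbf P(T|\mathbf c)\mathbf P(T'|\mathbf c)$ is symmetric.

By the method of types, there are at most $e^\ell$ tables, and the multinomial $(n,\pi^*)$ probability of $T$ lies between $e^{-U(T)-\ell}$ and $e^{-U(T)}$. By total unimodularity, $n\pi^*$ is the mean of a random table in which each entry is rounded up or down. That table has $\E U\le\sum\Var(T_{xy})/(n\pi^*(x,y))\le S^2\le\ell$, the sum being over the support of $\pi^*$. So the total multinomial probability of all tables lies in $[e^{-2\ell},1]$, and $U-2\ell\le-\ln P\le U+\ell$. The Shannon entropy of $Q$ lies in $[0,\ell]$, which gives \eqref{types}.
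\end{proof}

List the initial states with multiplicity as $x^1,\dots,x^n$ (rows) and the final states as $y^1,\dots,y^n$ (columns). Give a perfect matching $\sigma$ of rows to columns the probability $\PP(\sigma)\propto\prod_iA(x^i,y^{\sigma(i)})$. Its table has law $P$. Lift $Q$ to the law $\QQ$ whose density with respect to $\PP$ is $dQ/dP$ evaluated at the table. Then $H:=KL(Q\|P)=KL(\QQ\|\PP)$.

Fix a time $t$ attaining $\theta$. Write $b(z|x,y)$ for the bridge marginal at that time, and $\theta_z:=\min_{x,y}b(z|x,y)$. The Markov property gives
\[
A(x,y)A(x',y')\,b(z|x,y)b(z|x',y')=A(x,y')A(x',y)\,b(z|x,y')b(z|x',y).
\]
Taking square roots, summing over $z$ and using Cauchy--Schwarz, we get
\begin{equation}\label{cross}
A(x,y)A(x',y')\le\Lambda\,A(x,y')A(x',y),\qquad\Lambda:=\theta^{-2}.
\end{equation}
Conditioning on a partial matching $\Gamma\subset\sigma$ leaves a law $\PP_\Gamma$ of the same form on the uncovered vertices. Exchanging the partners of two columns changes the weight by a factor of at most $\Lambda$. So if $m$ rows are uncovered, every edge $e$ between uncovered vertices satisfies
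\begin{equation}\label{marg}
1/(\Lambda m)\le\PP_\Gamma(e)\le\Lambda/m.
\end{equation}

For functions $X,Y$ of $\sigma$, let $D(X|Y)$ be the $KL$ divergence between the conditional laws of $X$ given $Y$ under $\QQ$ and under $\PP$, averaged under $\QQ$. It obeys the chain rule. By convexity, $D(X|Y)\le D(X|Y,Y')$ if $X$ and $Y'$ are independent given $Y$ under $\PP$. For a set $B$ of rows, $\sigma_B$ is the restriction of $\sigma$ to $B$ and $\sigma(B)$ is its set of columns. Under $\PP$, the restrictions $\sigma_B$ and $\sigma_{B^c}$ are independent given $\sigma(B)$. For uniformly random sets $B\subset R$ of sizes $r\le m$, put
\[
D_r(m):=\E\,D\bigl(\sigma_B\,|\,\sigma(B),\sigma_{R^c}\bigr),\qquad\Sigma_r:=\frac1r\sum_{m=r}^nD_r(m).
\]
By the preceding remarks, $D_r(m)$ is nonincreasing in $m$.

\begin{lemma}\label{gain}
Let $G:=H-KL(QK\|P)$. For $2\le r\le n$ we have $G\ge\vartheta_r\max\{\Sigma_r,D_r(r)\}$, where the numbers $\vartheta_r\ge0$ satisfy $\vartheta_r\ge\theta-rS/n$ and $\vartheta_2\ge c\,\theta\min\{1,\theta n/S\}$.
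\end{lemma}
\begin{proof}
After step (R), give a particle with endpoints $(x,y)$ and position $x_t=z$ the colour $z$ with probability $\theta_z/b(z|x,y)$. Otherwise leave it uncoloured. The colours of the rows are then i.i.d.\ and independent of $\sigma$, and colour $z$ occurs $n_z\sim\Bin(n,\theta_z)$ times. Put $j_r:=\sum_z\lfloor n_z/r\rfloor$, and choose uniformly a sequence $B_1,\dots,B_{j_r}$ of disjoint monochromatic $r$-sets. By symmetry, given $j_r$ this is a uniform sequence of disjoint $r$-sets.

Let $Y$ consist of the sets $\sigma(B_j)$ and the restriction of $\sigma$ to the rows outside the blocks. Given the colours, the blocks and $\sigma$, the law of the transition counts depends on $\sigma$ only through $Y$. Indeed, in a block of colour $z$ the paths before time $t$ are independent bridges from its rows to $z$. The paths after time $t$ are independent bridges from $z$ to its columns, independent of the former. By data processing and the chain rule, $G\ge\E D(\sigma|Y)$. Reveal the blocks in the order $B_{j_r},\dots,B_1$, and each time drop the conditioning on the column sets of the other unrevealed blocks. This gives
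\[
G\ge\E\sum_{j=1}^{j_r}D_r(jr).
\]
By monotonicity, $\Sigma_r\le\sum_{j\le n/r}D_r(jr)$, and the first $j_r$ terms make up at least a fraction $rj_r/n$ of this sum. The same sum also dominates $D_r(r)$. So we may take $\vartheta_r:=r\E j_r/n\ge\theta-rS/n$.

Finally, $\E\lfloor n_z/2\rfloor\ge c\min\{n\theta_z,(n\theta_z)^2\}$. For $n\theta_z\ge2$ this follows from $\lfloor n_z/2\rfloor\ge(n_z-1)/2$. Otherwise it follows from $\Pr(n_z\ge2)\ge(1-e^{-\lfloor n/2\rfloor\theta_z})^2$. Sum over the $z$ with $\theta_z\ge\theta/(2S)$, whose total weight is at least $\theta/2$.
\end{proof}

We now bound $H$ by the quantities in Lemma~\ref{gain}. Choose a uniform $m$-set $R$ of rows, draw $\sigma_{R^c}$ from $\QQ$, and condition both laws on it. We call the result a \textbf{residual problem} and keep the notation $\PP,\QQ$ inside it. There put $g(\Gamma):=\QQ(\Gamma\subset\sigma)/\PP(\Gamma\subset\sigma)$. Let $h_m[\phi]$ be the average of $\frac1m\sum_e\PP(e)\phi(g(e))$ over residual problems. Revealing the rows in a uniformly random order gives
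\begin{equation}\label{chain}
H=D_r(r)+\sum_{m=r+1}^nh_m[\Phi],\qquad 1\le r\le n,
\end{equation}
with $D_1(1)=0$. Considering $s\le4$ and $s\ge4$ separately, we have for every $\tau\ge4$
\begin{equation}\label{split}
\Phi(s)\le9(\ln\tau)(\sqrt s-1)^2+s\ln^+(s/\tau).
\end{equation}
The next two lemmas treat these two terms.

\begin{lemma}\label{hell}
$\sum_{m=2}^nh_m[(\sqrt s-1)^2]\le C\Lambda^9\Sigma_2$.
\end{lemma}
\begin{proof}
Work in one residual problem. Put $\eta:=1/(8\Lambda)$ and $\psi(s,s'):=(\sqrt s-\sqrt{s'})^2$, a jointly convex function. Let $e_v$ be the edge of $\sigma$ at a vertex $v$, so that $g(\Gamma)=\E_{\PP_\Gamma}g(\Gamma+e_v)$ for every uncovered $v$. Define
\[
\Psi(\Gamma,e):=\psi\bigl(g(\Gamma+e),g(\Gamma)\bigr),\qquad
W(\Gamma;e,e'):=\psi\bigl(g(\Gamma+e+e'),g(\Gamma+\bar e+\bar e')\bigr),
\]
where $\{\bar e,\bar e'\}$ is the other matching of the four endpoints of $e,e'$.

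Take an uncovered vertex $v$ and distinct uncovered vertices $w,w'$ on the opposite side. For uncovered $v'\ne v$ on the side of $v$, put $\alpha(v'):=\PP_{\Gamma+vw}(v'w')$ and $\beta(v'):=\PP_{\Gamma+vw'}(v'w)$. These are probability vectors. By \eqref{cross}, the largest and smallest values of $\alpha/\beta$ differ by a factor of at most $\Lambda$, so $\beta/\Lambda\le\alpha\le\Lambda\beta$. Hence $\alpha=4\eta\beta+(1-4\eta)\tilde\alpha$ for a probability vector $\tilde\alpha$, and by \eqref{marg}
\begin{equation}\label{spread}
\tilde\alpha\le2\alpha\le2\Lambda/(m-|\Gamma|-1).
\end{equation}
Let $s':=\sum_{v'}\alpha(v')g(\Gamma+vw'+v'w)$. Convexity gives
\begin{align*}
\psi\bigl(g(\Gamma+vw),s'\bigr)&\le\Lambda\sum_{v'}\beta(v')W(\Gamma;vw',v'w),\\
\psi\bigl(s',g(\Gamma+vw')\bigr)&\le(1-4\eta)\sum_{v'}\tilde\alpha(v')\Psi(\Gamma+vw',wv').
\end{align*}
Combine them using $\psi(s,s'')\le\psi(s,s')/(2\eta)+\psi(s',s'')/(1-2\eta)$. Averaging over $e_v=vw'$ and using convexity once more, we obtain
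\begin{equation}\label{rec}
\Psi(\Gamma,vw)\le\E_{\PP_\Gamma}\,\mathbf 1_{e_v\ne vw}\Bigl[4\Lambda^2W(\Gamma;e_v,e_w)+(1-2\eta)\sum_{v'}\tilde\alpha(v')\Psi(\Gamma+e_v,wv')\Bigr].
\end{equation}

To iterate \eqref{rec}, draw $\sigma\sim\PP$. Independently draw a uniform row $v_0$, and then a column $v_1$ with probability $\PP(v_0v_1)$. Set $\Gamma_0=\emptyset$. At step $j\ge0$, stop if $v_jv_{j+1}\in\sigma$. Otherwise put $\Gamma_{j+1}=\Gamma_j+e_{v_j}$ and draw $v_{j+2}$ from the vector $\tilde\alpha$ associated with $(\Gamma_j,v_j,v_{j+1},e_{v_j})$. Given the history at the start of step $j$, the matching $\sigma$ has law $\PP_{\Gamma_j}$. Let $E_j$ be the event that none of the steps $0,\dots,j$ stops. Then $E_{m-1}$ is impossible, and
\begin{equation}\label{unroll}
\frac1m\sum_e\PP(e)\bigl(\sqrt{g(e)}-1\bigr)^2\le4\Lambda^2\sum_{j=0}^{m-2}(1-2\eta)^j\,\E\bigl[\mathbf 1_{E_j}W(\Gamma_j;e_{v_j},e_{v_{j+1}})\bigr].
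\end{equation}

Next we remove the dependence on $\Gamma_j$. Let $Z$ be an independent random set containing each row independently with probability $\eta$. For $e,e'\in\sigma$, let $W_Z(e,e'):=W(\Gamma;e,e')$, where $\Gamma$ consists of the edges of $\sigma$ other than $e,e'$ whose rows lie outside $Z$. The set $Z$ avoids the rows of $\Gamma_j$ with probability $(1-\eta)^j$. Fix such a $Z$, the history, and the edges $e=e_{v_j}$, $e'=e_{v_{j+1}}$. The rest of $\sigma$ has the same law under $\PP_{\Gamma_j+e+e'}$ as under $\PP_{\Gamma_j+\bar e+\bar e'}$. So by convexity, $W(\Gamma_j;e,e')$ is at most the conditional mean of $W_Z(e,e')$. Therefore
\[
\E\bigl[\mathbf 1_{E_j}W(\Gamma_j;e_{v_j},e_{v_{j+1}})\bigr]\le(1-\eta)^{-j}\,\E\bigl[\mathbf 1_{E_j}W_Z(e_{v_j},e_{v_{j+1}})\bigr].
\]
Given $\sigma$ and $Z$, by \eqref{marg} and \eqref{spread} the pair $(v_j,v_{j+1})$ takes each value with probability at most $4\Lambda^2/(m-j)^2\le4\Lambda^2(j+1)^2/m^2$. Let $\overline W$ be the expectation of $W_Z$ at a uniform pair of distinct edges of $\sigma$. The right side of \eqref{unroll} is then at most
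\[
16\Lambda^4\sum_{j\ge0}(j+1)^2(1-\eta)^j\,\overline W\le C\Lambda^7\,\overline W.
\]

Given four vertices matched among themselves, their two matchings have probabilities $p,1-p$ with $p(1-p)\ge1/(4\Lambda)$. On this two-point space, $p(1-p)W=\Var\sqrt g\le\Ent g$. So the average of $\overline W$ over residual problems is at most $4\Lambda\,\E D_2\bigl(2+\Bin(m-2,\eta)\bigr)$. Sum over $m$, using $\sum_{m\ge2}\Pr(\Bin(m-2,\eta)=i)=1/\eta$ for every $i\ge0$.
\end{proof}

\begin{lemma}\label{large}
If $\tau=12\Lambda^2$ and $144\Lambda^2\le r\le m$, then $h_m[s\ln^+(s/\tau)]\le\dfrac{4\ln n}{r\ln r}D_r(m)$.
\end{lemma}
\begin{proof}
In one residual problem put $w(e):=\ln^+(g(e)/\tau)$ and $h:=\frac1m\sum_e\QQ(e)w(e)$. By \eqref{marg}, $g(e)\le\Lambda m$, so $w\le\ln n$. Let $\delta:=\ln r/(2\ln n)\le1/2$ and $v:=\exp(\delta w)-1$. Since $v\le\delta w\exp(\delta w)$,
\begin{equation}\label{v}
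v\le\delta w\sqrt r,\qquad v\le\delta wg/\tau.
\end{equation}
Let $B$ be a uniform $r$-set of rows. By \eqref{marg}, under $\PP(\cdot|\sigma(B))$ any $j$ prescribed edges of the block occur with probability at most $\Lambda^j(r-j)!/r!\le(3\Lambda/r)^j$. Expanding the product, we get
\[
\ln\E_\PP\Bigl[\prod_{i\in B}\bigl(1+v(i,\sigma(i))\bigr)\Bigm|\sigma(B)\Bigr]\le\frac{3\Lambda}r\sum_{i,i'\in B}v(i,\sigma(i')).
\]
Average the right side over $B$ and $\sigma\sim\QQ$. By the first bound in \eqref{v}, the terms with $i=i'$ contribute at most $3\Lambda r^{-1/2}\delta rh\le\delta rh/4$. For $i\ne i'$, given $\sigma$ and $i$, the column $\sigma(i')$ is uniform among the other $m-1$ columns. By the second bound in \eqref{v} and $1/m\le\Lambda\PP(e)$, these terms contribute at most
\[
\frac{3\Lambda r}{m^2}\sum_ev(e)\le\frac{3\Lambda^2}{\tau}\,\delta rh=\frac{\delta rh}4.
\]
Apply the variational formula for $KL$ with the test function $\delta\sum_{i\in B}w(i,\sigma(i))$, whose mean is $\delta rh$. It gives $\E D(\sigma_B|\sigma(B))\ge\delta rh/2$. Now average over residual problems.
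\end{proof}

\begin{proof}[Proof of Theorem \ref{uniform}]
Put $y:=n/S$, so that $\ln(1+y)\le\ln n$. First suppose that $\sqrt y\ge145\,\theta^{-4}$, and take $r:=\lfloor\sqrt y\rfloor$. Then $r\ge144\Lambda^2$, $3\ln r\ge\ln(1+y)$ and $\vartheta_2,\vartheta_r\ge\theta/2$. By \eqref{chain}, \eqref{split} and Lemmas \ref{gain}--\ref{large},
\[
H\le D_r(r)+C\Lambda^9\ln(12\Lambda^2)\,\Sigma_2+\frac{4\ln n}{\ln r}\Sigma_r\le C\theta^{-20}\frac{\ln n}{\ln(1+y)}\,G.
\]
Otherwise use \eqref{chain} with $r=1$ and \eqref{split} with $\tau=4\Lambda n$. The last term of \eqref{split} vanishes at every $g(e)$, so $H\le C\Lambda^9\ln(4\Lambda n)\Sigma_2\le C\theta^{-19}(\ln n)\Sigma_2$. In this range $\min\{1,\theta y\}\ge c\,\theta\ln(1+y)$, so Lemma~\ref{gain} gives $G\ge c\,\theta^2\ln(1+y)\Sigma_2$. In both cases $G\ge\kappa H$. The last assertion follows by iterating and applying \eqref{types} at times $0$ and $k$.
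\end{proof}

We turn to Theorems \ref{same} and \ref{cutoff}. From now on $n$ is large, and constants may depend on $q,\mu,\nu$. Let $L_0$ be the space of matrices with zero row and column sums. It has dimension $d=(S-1)^2$, and we give it the norm $|\xi|^2:=\sum\xi_{xy}^2/\pi^*(x,y)$. Let $\gamma$ denote its standard Gaussian law and also its density. Densities refer to the Lebesgue measure for which the integer lattice of $L_0$ has covolume one. On $\Pi$ we have $V(\pi^*+\xi)\asymp|\xi|^2$, and $V(\pi^*+\xi)\sim|\xi|^2/2$ as $\xi\to0$.

As in \cite[Lemma~2]{SK}, the marginals of $\mathcal R\pi$ at consecutive times are bounded below uniformly on $\Pi$, because $q,\mu,\nu>0$. So $F$ is smooth on a neighbourhood of $\Pi$, and the entries of $F(\pi)$ are bounded below. The identity $V(\pi')=V(\pi)+\sum(\pi'-\pi)\ln(\pi/\pi^*)+KL(\pi'\|\pi)$ then gives
\begin{equation}\label{lip}
\sqrt{V(\pi')}\le\sqrt{V(\pi)}+C|\pi'-\pi|\qquad(\pi\in F(\Pi),\ \pi'\in\Pi).
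\end{equation}
Put $\xi(T):=(T-n\pi^*)/\sqrt n$ and $\zeta(T,T'):=(T'-nF(T/n))/\sqrt n$.

\begin{lemma}\label{gauss}
For every $\varepsilon\in(0,1)$ and all tables $T,T'$,
\begin{equation}\label{bounds}
c\,e^{-U(T)}\le n^{d/2}P(T)\le C_\varepsilon e^{-(1-\varepsilon)U(T)},\qquad n^{d/2}K(T,T')\le Ce^{-c|\zeta(T,T')|^2}.
\end{equation}
If $\xi(T)\to\xi$, then $n^{d/2}P(T)\to\gamma(\xi)$. There is a centred nondegenerate Gaussian density $\varphi$ on $L_0$ such that $n^{d/2}K(T,T')\to\varphi(\zeta)$ whenever $T/n\to\pi^*$ and $\zeta(T,T')\to\zeta$.
\end{lemma}
\begin{proof}
First consider a fixed $l$-dimensional space $L$ spanned by integer vectors with zero sum. Let $p$ be a probability vector with entries at least $\delta>0$ such that $np+L$ contains an integer point. Give the nonnegative integer points $u$ of $np+L$ probabilities proportional to $\prod p_\omega^{u_\omega}/u_\omega!$, or equivalently to
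\[
w(u):=e^{-nKL(u/n\|p)}\prod_\omega\frac{\sqrt{np_\omega}}{s(u_\omega)},\qquad s(j):=j!\,e^jj^{-j}\asymp\sqrt{j+1}.
\]
The product is bounded below. It is bounded above if all $u_\omega\ge\delta n/2$. Otherwise it is at most a power of $n$, while $KL(u/n\|p)\ge c$. Thus
\[
c\,e^{-nKL(u/n\|p)}\le w(u)\le C_\varepsilon e^{-(1-\varepsilon)nKL(u/n\|p)}.
\]
If $p\to p^\circ$ and $(u-np)/\sqrt n\to z$, Stirling's formula shows that $w(u)$ tends to a fixed constant times $\exp(-\sum z_\omega^2/2p^\circ_\omega)$. Pinsker's inequality gives a Gaussian majorant. Hence the Riemann sums $n^{-l/2}\sum_uw(u)$ converge to a positive limit when $p\to p^\circ$, and by compactness they are bounded above and below. Taking $L=L_0$ and $p=\pi^*$ proves the claims about $P$.

Let $\pi=T/n$, and let $u$ be the population after step (R). It is a sum of $n$ independent bounded vectors, with $\E u=n\mathcal R\pi$. Hoeffding's inequality gives
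\begin{equation}\label{hoef}
\E\exp\bigl(c\|u-n\mathcal R\pi\|^2/n\bigr)\le C.
\end{equation}
So outside an event of probability $Ce^{-cn}$, the law $p:=\mathcal M(u/n)$ has entries bounded below, and $|\partial p-F\pi|\le C\|u/n-\mathcal R\pi\|$. By Lemma~\ref{gibbs}, step (M) then has the form considered above, with this $p$ and with $L$ the space of signed measures whose marginals at consecutive times vanish.

The map $\partial$ sends the integer points of $L$ onto those of $L_0$. Indeed, for a fixed interior path $z$, the vectors $\delta_{xzy}+\delta_{x'zy'}-\delta_{xzy'}-\delta_{x'zy}$ lie in $L$, and their images generate the integer lattice of $L_0$. So for every $T'$, the integer points of $u+L$ with table $T'$ form a translate of one fixed lattice of rank $l-d$. Summing the Gaussian majorant over this translate gives
\[
n^{d/2}\Pr(T'|u)\le C\exp\bigl(-c|T'-n\partial p|^2/n\bigr).
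\]
Decrease $c$ and average using \eqref{hoef}. This proves the bound on $K$. The exceptional event is absorbed because $|\zeta(T,T')|^2\le Cn$.

If $p\to p^*$ and $(T'-n\partial p)/\sqrt n\to\zeta$, Riemann sums over the same translates give $n^{d/2}\Pr(T'|u)\to\varphi_1(\zeta)$. Here $\varphi_1$ is the density of the image under $\partial$ of the limiting Gaussian law on $L$, and it is nondegenerate. If $\pi\to\pi^*$, the central limit theorem and the delta method show that $\sqrt n(\partial p-F\pi)$ converges in law to a fixed centred Gaussian vector $\zeta_0$. Bounded convergence proves the last claim, with $\varphi(\zeta)=\E\varphi_1(\zeta-\zeta_0)$.
\end{proof}

\begin{lemma}\label{chaos}
For every $k$, $\|J^k\|^2\le\rho_k\le\liminf_n\rho_{n,k}$. In particular, $\|J\|^2\le\rho_1<1$. For every $\lambda'>\|J\|$, the map $F^k$ is Lipschitz on $\Pi$ with constant $C_{\lambda'}\lambda'^{\,k}$. Uniformly in $k$ and $T_0=n\pi_0$,
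\begin{equation}\label{poc}
\E|T_k/n-\pi_k|^2\le C/n,\qquad\pi_k:=F^k\pi_0.
\end{equation}
\end{lemma}
\begin{proof}
Letting $\pi\to\pi^*$ in the definition of $\rho_k$ gives the first inequality. We have
\begin{equation}\label{tele}
T_k/n-\pi_k=\sum_{j=1}^k\Bigl[F^{k-j}(T_j/n)-F^{k-j}\bigl(F(T_{j-1}/n)\bigr)\Bigr],
\end{equation}
and $\E|\zeta(T_{j-1},T_j)|^2\le C$ by \eqref{bounds}. This proves \eqref{poc} with a constant depending on $k$. Given $\pi\ne\pi^*$, choose tables with $T_0/n\to\pi$ by rounding, and let $Q=\delta_{T_0}$. By \eqref{types}, $KL(Q\|P)/n\to V(\pi)$ and $KL(QK^k\|P)/n\to V(F^k\pi)$. Hence $\rho_k\le\liminf_n\rho_{n,k}$, and $\rho_1<1$ by Theorem~\ref{uniform}.

It follows that $F^k\to\pi^*$ uniformly. So after a bounded number of steps, the derivative of $F$ along every orbit has norm at most $\lambda'$. The chain rule and the convexity of $\Pi$ give the Lipschitz bound. Using it with $\lambda'<1$ in \eqref{tele} makes \eqref{poc} uniform in $k$.
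\end{proof}

Let $K_\infty$ be the Markov kernel $\xi\mapsto J\xi+\zeta$ on $L_0$, where $\zeta$ has density $\varphi$. By Lemma~\ref{gauss}, $n^{d/2}K(T,T')\to\varphi(\xi'-J\xi)$ when $\xi(T)\to\xi$ and $\xi(T')\to\xi'$. Detailed balance passes to the limit, so $K_\infty$ is reversible with respect to $\gamma$. Therefore $J$ is symmetric, $\|J\|=\lambda$, and $\varphi$ has covariance $I-J^2$. By Mehler's formula, $K_\infty$ has norm $\lambda$ on the mean-zero functions in $L^2(\gamma)$.

If $\lambda>0$, then $K_\infty^k$ is a $\gamma$-preserving kernel followed by the Ornstein--Uhlenbeck kernel at time $t=k\ln(1/\lambda)$. The latter contracts $\Ent_\gamma$ by the factor $e^{-2t}$, by Gross's inequality \cite{Gross}. Thus, also in the trivial case $\lambda=0$,
\begin{equation}\label{ou}
\Ent_\gamma(K_\infty^kf)\le\lambda^{2k}\Ent_\gamma f\le\rho_k\Ent_\gamma f\qquad(f\ge0).
\end{equation}

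\begin{lemma}\label{hs}
There are maps $\iota_n$ from $L_0$ to tables, sending $\gamma$ to $P$, such that the Markov operators $\widetilde K_n$ on $L^2(\gamma)$ with integral kernels $k_n(\xi,\xi'):=K(\iota_n\xi,\iota_n\xi')/P(\iota_n\xi')$ converge to $K_\infty$ in Hilbert--Schmidt norm. They satisfy $\widetilde K_n(f\circ\iota_n)=(Kf)\circ\iota_n$.
\end{lemma}
\begin{proof}
Attach to each point $\xi(T)$ a translate of a fundamental cell of the integer lattice scaled by $n^{-1/2}$. By Lemma~\ref{gauss} and Scheff\'e's lemma, $\sum_T|P(T)-\gamma(\text{cell of }T)|\to0$. Since $\gamma$ has no atoms, there is a map $\iota_n$ sending $\gamma$ to $P$ which assigns to each point the table of its cell, outside a set of measure $o(1)$. Then $k_n$ converges in $\gamma\otimes\gamma$-measure to the kernel $k(\xi,\xi')=\varphi(\xi'-J\xi)/\gamma(\xi')$ of $K_\infty$.

By \eqref{lip}, $\sqrt{U(T')}\le\sqrt{\rho_1U(T)}+C|\zeta(T,T')|$. Add the same inequality with $T,T'$ exchanged. Since $\rho_1<1$, this gives
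\[
|\xi(T)|+|\xi(T')|\le C\bigl(|\zeta(T,T')|+|\zeta(T',T)|\bigr).
\]
So \eqref{bounds} provides a Gaussian majorant, and dominated convergence yields
\[
\|k_n\|_2^2=\sum_{T,T'}K(T,T')K(T',T)\to\iint\varphi(\xi'-J\xi)\varphi(\xi-J\xi')\,d\xi\,d\xi'=\|k\|_2^2.
\]
Convergence in measure together with convergence of norms implies convergence in $L^2$. The last assertion is immediate from the definition.
\end{proof}

Lemma~\ref{hs} will control bounded densities. Large values of a density are governed by the nonlinear map $F$, as the next lemma shows. Its error term is proportional to the mass of the function, which is what lets us treat arbitrarily small entropies.

\begin{lemma}\label{tail}
Fix $k\ge1$ and $\rho\in(\rho_k,1)$. Every function $g\ge0$ on tables with $a:=\E_Pg\le1$ satisfies
\[
\E_P\bigl[K^kg\,\ln^+K^kg\bigr]\le\rho\,\E_P\bigl[g\ln^+g\bigr]+C_{k,\rho}\,a.
\]
\end{lemma}
\begin{proof}
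Assume $a>0$. By \eqref{bounds}, $K^k(T,T')\le Cn^{-d/2}\le Ce^{U(T')}P(T')$. With reversibility this gives $K^kg\le Cae^U$, so $\ln^+K^kg\le C+(U+\ln a)_+$.

Choose $\varepsilon\in(0,1)$ with $(1+\varepsilon)\rho_k\le(1-\varepsilon)\rho$. By \eqref{lip},
\[
U(T_k)\le(1-\varepsilon)\rho\,U(T_0)+C_\varepsilon n|T_k/n-\pi_k|^2.
\]
Put $w:=((1-\varepsilon)U+\ln a)_+$. Since $\ln a\le\rho\ln a$, the bound \eqref{poc} gives $K^k(U+\ln a)_+\le\rho w+C_\varepsilon$. By reversibility, the left side of the claim is therefore at most $\rho\,\E_P[gw]+C_\varepsilon a$. Young's inequality, applied where $w>0$, gives $gw\le g\ln^+g+ae^{(1-\varepsilon)U}$. Finally, $\E_Pe^{(1-\varepsilon)U}\le C_\varepsilon$ by \eqref{bounds} with $\varepsilon/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{same}]
Fix $k$, $\rho\in(\rho_k,1)$ and $\delta\in(0,1)$. Let $f=dQ/dP$ and $H=\E_P\Phi(f)>0$. By reversibility, $QK^k$ has density $K^kf$.

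We first split $f$ at a suitable level. Since $\int_0^\infty(f-e^t)_+\,dt\le\Phi(f)$, there is $t\in[1,e^{1/\delta}]$ such that
\[
g:=(f-e^t)_+\quad\text{and}\quad a:=\E_Pg\quad\text{satisfy}\quad ta\le\delta H.
\]
The function $f_1:=f-g$ is bounded by $M:=\exp(e^{1/\delta})$. From $\Phi(f)-\Phi(f_1)=\int_0^g\ln(e^t+s)\,ds$ we get
\begin{equation}\label{before}
\E_P\Phi(f_1)\le H,\qquad\E_P\Phi(f_1)+\E_P[g\ln^+g]\le H+a.
\end{equation}
By convexity, $\Phi(K^kf)\le\Phi(K^kf_1)+K^kg\,\ln K^kf$. Also $\ln K^kf\le2t+\ln^+K^kg$. So Lemma~\ref{tail} gives
\begin{equation}\label{after}
\E_P\Phi(K^kf)\le\E_P\Phi(K^kf_1)+\rho\,\E_P[g\ln^+g]+C_{k,\rho}\,\delta H.
\end{equation}

For $s,s'\in[0,M]$ we have $\Phi(s)\le(1+\delta)\Phi(s')+C_\delta(s-s')^2$. When $s'\ge1/2$, this follows from $\Phi(s)\le\Phi(s')+(s-s')\ln s'+(s-s')^2/s'$ and $(\ln s')^2\le C\Phi(s')$. When $s'\le1/2$, it follows from uniform continuity and $\Phi(s')\ge\Phi(1/2)$. Apply it with $s=(K^kf_1)\circ\iota_n$ and $s'=K_\infty^k(f_1\circ\iota_n)$. Both operators preserve constants, so by Lemma~\ref{hs}
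\[
\E_\gamma(s-s')^2\le\|\widetilde K_n^k-K_\infty^k\|^2\,\E_P(f_1-1)^2\le o(1)\,H.
\]
Here we used $(f_1-1)^2\le C_M\Phi(f_1)$, and the $o(1)$ is uniform in $f$. By \eqref{ou} and $\Phi(\E_Pf_1)=\Phi(1-a)\le a$, we conclude that
\[
\E_P\Phi(K^kf_1)\le(1+\delta)\bigl(\rho\,\E_P\Phi(f_1)+a\bigr)+o(1)\,H.
\]
Together with \eqref{before} and \eqref{after}, this gives $\rho_{n,k}\le\rho+C_{k,\rho}\,\delta+o(1)$. Let $n\to\infty$, then $\delta\to0$, then $\rho\downarrow\rho_k$. With Lemma~\ref{chaos} we obtain $\rho_{n,k}\to\rho_k$ for each fixed $k$.

It remains to prove uniformity in $k$. Let $\lambda_n$ be the norm of $K$ on mean-zero functions in $L^2(P)$. Lemma~\ref{hs} gives $\lambda_n\to\lambda$, and densities tending to $1$ give $\rho_{n,k}\ge\lambda_n^{2k}$. Likewise $\rho_k\ge\lambda^{2k}$. Fix $\varepsilon\in(0,1-\lambda^2)$. By the Lipschitz bound of Lemma~\ref{chaos}, there is $k_0$ with $\rho_{k_0}<(\lambda^2+\varepsilon)^{k_0}$. The same then holds for $\rho_{n,k_0}$ when $n$ is large. Both sequences are submultiplicative in $k$ and at most $1$, so both are at most $(\lambda^2+\varepsilon)^{k-k_0}$. Hence there is $k_1$ such that, for large $n$ and all $k\ge k_1$, both $k$-th roots lie in $[\lambda^2-\varepsilon,\lambda^2+2\varepsilon]$. The finitely many $k<k_1$ were treated above.
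\end{proof}

\begin{proof}[Proof of Theorem \ref{cutoff}]
Put $\Delta_j:=\sqrt n(T_j/n-\pi_j)$, so that $\E|\Delta_j|^2\le C$ by \eqref{poc}. For $j=k-i$ with $i$ fixed, $\pi_j\to\pi^*$, and $T_j/n\to\pi^*$ in probability. Hence
\[
\Delta_{j+1}=J\Delta_j+\zeta(T_j,T_{j+1})+o(1)
\]
in probability. By Lemma~\ref{gauss}, the conditional law of $\zeta(T_j,T_{j+1})$ given the past tends to $\mathcal N(0,I-J^2)$. Iterate this relation a fixed number of times, and then let that number grow. Since $\lambda<1$ and $\sum_{i\ge0}J^i(I-J^2)J^i=I$, the vector $\Delta_{k-1}$ converges in law to $\gamma$.

If $\sqrt n(T'/n-\pi_k)\to\xi'$, then Lemma~\ref{gauss} and bounded convergence give
\[
n^{d/2}K^k(T_0,T')=\E\bigl[n^{d/2}K(T_{k-1},T')\bigr]\to\int\varphi(\xi'-J\xi)\,\gamma(d\xi)=\gamma(\xi').
\]
Spread the mass of each table uniformly over its cell. By Scheff\'e's lemma, the laws $K^k(T_0,\cdot)$ and $P$ are then within $o(1)$ in total variation of $\mathcal N(a_n,I)$ and $\mathcal N(0,I)$ respectively, where $a_n:=\sqrt n(\pi_k-\pi^*)$. The distance between these Gaussian laws is $\erf(|a_n|/\sqrt8)$, and $|a_n|^2=(2+o(1))\,nV(\pi_k)$. This proves the formula.

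Now let $\lambda>0$, and put $z_j:=\pi_j-\pi^*$. We have $z_{j+1}=Jz_j+O(|z_j|^2)$, and $\sum_j|z_j|\le C$ by Lemma~\ref{chaos}. Hence $|z_k|\le C\lambda^k$ for every starting point. For the converse, write $z=z'+z''$, where $z'$ is the orthogonal projection onto the eigenvectors of $J$ whose eigenvalues have modulus $\lambda$. For small $\delta$, the set $\{|z''|\le|z'|,\ |z|\le\delta\}$ is invariant, and on it $|z'_{j+1}|\ge(\lambda-C|z_j|)|z'_j|$ with $C\delta\le\lambda/2$. So $|z_k|\ge c\lambda^k|z_0|$ there. For large $n$ this set contains a point $z_0=T_0/n-\pi^*$ with $|z_0|\ge\delta/2$. Therefore $\max_{T_0}nV(\pi_k)\asymp n\lambda^{2k}$. The worst-case distance is nonincreasing in $k$, so the formula gives the stated mixing time.
\end{proof}

\footnotesize
\begin{thebibliography}{99}

\bibitem{ALZ}
Filippo Ascolani, Hugo Lavenant, and Giacomo Zanella.
\newblock Entropy contraction of the Gibbs sampler under log-concavity.
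\newblock arXiv:2410.00858, 2024.

\bibitem{BC}
Alexandre Bristiel and Pietro Caputo.
\newblock Entropy inequalities for random walks and permutations.
\newblock arXiv:2109.06009, 2021.

\bibitem{CP}
Pietro Caputo and Daniel Parisi.
\newblock Nonlinear recombinations and generalized random transpositions.
\newblock {\em Annales Henri Lebesgue}, 7, 2024.

\bibitem{CFJ}
Xiaoyu Chen, Weiming Feng, Zhe Ju, Tianshun Miao, Yitong Yin, and Xinyuan Zhang.
\newblock Faster mixing of the Jerrum--Sinclair chain.
\newblock arXiv:2504.02740, 2025.

\bibitem{CS}
Sinho Chewi and Austin~J. Stromme.
\newblock The ballistic limit of the log-Sobolev constant equals the Polyak--{\L}ojasiewicz constant.
\newblock arXiv:2411.11415, 2024.

\bibitem{DGPS}
Mat\'ias~G. Delgadino, Rishabh~S. Gvalani, Grigorios~A. Pavliotis, and Scott~A. Smith.
\newblock Phase transitions, logarithmic Sobolev inequalities, and uniform-in-time propagation of chaos for weakly interacting diffusions.
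\newblock {\em Communications in Mathematical Physics}, 401, 2023.

\bibitem{DLP}
Danny Duan, Hanbaek Lyu, and William Powell.
\newblock Poisson contingency tables, Gibbs permutations, and entropic optimal transport.
\newblock arXiv:2610.14616, 2026.

\bibitem{GCD}
Marta Gentiloni~Silveri, Giovanni Conforti, and Alain Durmus.
\newblock Exponential convergence guarantees for Iterative Markovian Fitting.
\newblock arXiv:2510.20871, 2025.

\bibitem{Gross}
Leonard Gross.
\newblock Logarithmic Sobolev inequalities.
\newblock {\em American Journal of Mathematics}, 97(4):1061--1083, 1975.

\bibitem{ASBM}
Nikita Gushchin, Daniil Selikhanovych, Sergei Kholkin, Evgeny Burnaev, and Alexander Korotin.
\newblock Adversarial Schr\"odinger bridge matching.
\newblock {\em Advances in Neural Information Processing Systems}, 37, 2024.

\bibitem{HLP}
Zaid Harchaoui, Lang Liu, and Soumik Pal.
\newblock Asymptotics of entropy-regularized optimal transport via chaos decomposition.
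\newblock arXiv:2011.08963, 2020.

\bibitem{JSV}
Mark Jerrum, Alistair Sinclair, and Eric Vigoda.
\newblock A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries.
\newblock {\em Journal of the ACM}, 51(4):671--697, 2004.

\bibitem{Kac}
Mark Kac.
\newblock Foundations of kinetic theory.
\newblock In {\em Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability}, volume~3, pages 171--197, 1956.

\bibitem{KBM}
Alexandra Kortchemski, Ana Bu\v{s}i\'c, and Laurent Massouli\'e.
\newblock Macroscopic cutoff for a constrained switch chain.
\newblock arXiv:2612.19353, 2026.

\bibitem{CSBM}
Grigoriy Ksenofontov and Alexander Korotin.
\newblock Categorical Schr\"odinger bridge matching.
\newblock In {\em International Conference on Machine Learning}, 2025.

\bibitem{LY}
Tzong-Yow Lee and Horng-Tzer Yau.
\newblock Logarithmic Sobolev inequality for some models of random walks.
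\newblock {\em Annals of Probability}, 26(4):1855--1873, 1998.

\bibitem{Pel}
Stefano Peluchetti.
\newblock Diffusion bridge mixture transports, Schr\"odinger bridge problems and generative modeling.
\newblock {\em Journal of Machine Learning Research}, 24, 2023.

\bibitem{Sch}
Erwin Schr\"odinger.
\newblock \"Uber die Umkehrung der Naturgesetze.
\newblock {\em Sitzungsberichte der Preussischen Akademie der Wissenschaften, Phys.-Math. Klasse}, pages 144--153, 1931.

\bibitem{DSBM}
Yuyang Shi, Valentin De~Bortoli, Andrew Campbell, and Arnaud Doucet.
\newblock Diffusion Schr\"odinger bridge matching.
\newblock {\em Advances in Neural Information Processing Systems}, 36, 2023.

\bibitem{SK}
K.~O. Sokolov and A.~A. Korotin.
\newblock Exponential convergence rate for Iterative Markovian Fitting.
\newblock arXiv:2508.02770, 2025.

\bibitem{Zhong}
Chenyang Zhong.
\newblock Mallows permutation models with $L^1$ and $L^2$ distances I: hit and run algorithms and mixing times.
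\newblock arXiv:2112.13456, 2021.

\end{thebibliography}

\end{document}
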